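\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill$\Box$\medskip}

\begin{document}

\title{How many stocks does an efficient investor need under non-linear wealth dynamics?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. When long and short positions earn different excess returns, the continuous time mean-variance efficient portfolio leaves out a random and changing set of stocks. We ask how many stocks must be kept on a list that is fixed in advance. The market contains frictionless funds with a bounded market price of risk, and any number of stocks with independent residual Brownian motions. Each stock, held long or short, trails its fund benchmark by at least $\kappa$ per unit of residual volatility. The interest rate is deterministic. The other coefficients are Borel functions of a diffusion with unit additive noise and smooth Lipschitz drift. For small $\kappa$, we prove that the worst-case loss of squared Sharpe ratio under the best list of $N$ stocks lies between $c\ell^{-1}e^{-C\kappa^2\ell}$ and $C\ell^{-1}e^{-c\kappa^2\ell}$, where $\ell=\log(e+\kappa^2N)$. The constants do not depend on the number of assets or factors. Thus a small loss $\varepsilon\ge\kappa^2$ calls for a list of $\kappa^{-2}e^{\Theta(1/\varepsilon)}$ stocks, although only $O(\kappa^{-2})$ are held at any time. Without the friction, or with path-dependent coefficients, no bound independent of the size of the market exists.

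\textbf{Key words}. mean-variance portfolio selection; non-linear wealth dynamics; Riccati equation; hedging demand; hypercontractivity

\textbf{Mathematics Subject Classification (2020)} 91G10 60H10 93E20

\section{Introduction}

The mean-variance problem of Markowitz \cite{Ma} asks for the least variance of terminal wealth at a given mean. For its continuous time theory see Zhou and Li \cite{ZL}, and for random coefficients see Hu and Zhou \cite{HZ} and \v Cern\'y and Kallsen \cite{CK}. Random coefficients add to the efficient portfolio a hedge against changes in the investment opportunities, as in Merton \cite{Me}. In a frictionless market this hedge may involve every stock, however many there are.

Costly short selling (Jouini and Kallal \cite{JK}) and price pressure (Cuoco and Cvitani\'c \cite{CC}) make the excess return of a stock depend on the sign of the position. Ji and Shi \cite{JS} solved the resulting non-linear problem for deterministic coefficients, and Ji, Jin and Shi \cite{JJS} solved it for random ones. The latter authors found that a stock is not held while its shadow excess return lies strictly between the long and the short rate.

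The shadow return comes from a stochastic Riccati equation, so the omitted stocks change with time and with the scenario. This suggests a question. Can most stocks be discarded once and for all at time zero, and how does the number to be kept depend on the size of the market?

We answer it for markets in which individual stocks serve only as hedges. The risk premium is carried by frictionless funds. The stocks have independent residual noises, and net of costs each trails its benchmark by a margin $\kappa$ on both sides. The coefficients are merely measurable functions of a factor diffusion of any dimension, with unit additive noise and smooth Lipschitz drift. Let $\Delta(N,\kappa)$ be the loss in $\log(1+\text{Sharpe ratio}^2)$ under the best list of $N$ stocks in the worst such market. For small $\kappa$ and all $N$ we prove
\begin{equation}\label{main}
\frac c\ell\,e^{-C\kappa^2\ell}\le\Delta(N,\kappa)\le\frac C\ell\,e^{-c\kappa^2\ell},
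\qquad \ell=\log(e+\kappa^2N).
\end{equation}
The constants depend only on the horizon, a bound for the funds' market price of risk, and the Lipschitz constant of the factor drift.

There are therefore three regimes. The loss is of order one up to $N\approx\kappa^{-2}$. It then falls like $1/\log(\kappa^2N)$. When $N$ is exponentially large in $\kappa^{-2}$, it falls like $N^{-\Theta(\kappa^2)}$. By contrast, the unrestricted investor holds $O(\kappa^{-2})$ stocks at a time, and uses on average $O(\kappa^{-2}\log^3(2/\kappa))$ over the whole horizon. The much greater length of the list comes from not knowing in advance which stocks these will be.

In one period, it is well known that $\ell^1$ penalties and constraints give sparse portfolios; see Brodie et al.\ \cite{BD} and Fan, Zhang and Yu \cite{FZY}. Once the hedging demand is bounded, our count of the stocks held at one instant is the usual count of active Lasso coefficients, as in Bickel, Ritov and Tsybakov \cite{BRT}. Such a count says nothing about a list that must serve all times and scenarios, and we know of no earlier result on that question.

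The closest mathematical work concerns juntas, that is, functions of few coordinates. Following Kahn, Kalai and Linial \cite{KKL}, Friedgut \cite{Fr} used hypercontractivity to show that a Boolean function of bounded total influence is close to a junta. Austin \cite{Au} and Bouyrie \cite{Bo} proved continuous versions, assuming a bound on the $\ell^1$ norm of the gradient. We borrow their use of hypercontractivity, but their theorems do not apply. The gradient of the Riccati solution has no dimension-free $\ell^1$ bound, and the solution need not be close to a junta. We use instead a Euclidean gradient bound and a decomposition of the hedging demand over time scales. The friction then removes the small coordinates that remain.

Section 2 sets up the problem and outlines the method. Section 3 gives dimension-free estimates for the Riccati equation. The list is constructed in Section 4, and the lower bound is proved in Section 5. Section 6 treats correlated residuals and path-dependent coefficients. Section 7 concludes.

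\section{Formulation of the problem}

Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$ with augmented filtration $\{\F_t\}$. A prime denotes transposition, $|\cdot|$ the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_q$ the norm of $L^q(\PP)$. A square integrable predictable portfolio $\pi$ generates the wealth
\begin{equation}\label{wealth}
dX_t=\big(r_tX_t+(\pi_t^+)'\underline\mu_t-(\pi_t^-)'\bar\mu_t\big)dt+\pi_t'\sigma_tdW_t,\qquad X_0=x.
\end{equation}
Throughout, $r$ is deterministic and bounded, $\underline\mu\le\bar\mu$ and $\sigma$ are bounded and predictable, and $\sigma\sigma'$ is uniformly positive definite. None of these bounds enters our constants. The investor minimizes $\mathrm{Var}(X_T)$ subject to $\E X_T=K$, where $K\ge xe^{\int_0^Tr_sds}$.

We use Theorems 4.3 and 6.4 of \cite{JJS}, with their Riccati solution written as $P_{2,t}=\exp(2\int_t^Tr_sds-Y_t)$. Put
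\begin{equation}\label{gen}
g_t(z)=\max_\pi\big\{2(\pi^+)'\underline\mu_t-2(\pi^-)'\bar\mu_t-2\pi'\sigma_tz-|\sigma_t'\pi|^2\big\}-\tfrac12|z|^2 .
\end{equation}
The backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
Y_t=\int_t^Tg_s(Z_s)ds-\int_t^TZ_s'dW_s
\end{equation}
has a unique solution with $Y$ bounded and $\int Z'dW$ a BMO martingale. Suppose that every level $K$ as above is feasible. Then the efficient portfolio at time $t$ is a scalar multiple of the maximizer in \eqref{gen} at $z=Z_t$, and the efficient frontier is
\[
\mathrm{Var}(X_T)=\frac{\big(K-xe^{\int_0^Tr_sds}\big)^2}{e^{Y_0}-1}.
\]
So $e^{Y_0}-1$ is the squared maximal Sharpe ratio.

Fix $b>0$, $\lambda\ge0$ and $0<\kappa\le1$.

\begin{assumption}\label{a1}
The coefficients $\underline\mu_t,\bar\mu_t,\sigma_t$ are Borel functions of $(t,F_t)$, where
\[
dF_t=\beta(t,F_t)dt+dW_t,\qquad F_0\in\R^n.
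\]
The drift $\beta$ is continuous, has bounded continuous space derivatives of every positive order, and satisfies $\|\nabla\beta\|\le\lambda$.
\end{assumption}

The risky assets consist of $k\ge1$ \emph{funds}, for which the long and short rates agree, and $m$ \emph{stocks}. Let $\Pi_t$ be the orthogonal projection onto the span of the funds' volatility vectors. Let $\theta_t$, in the range of $\Pi_t$, be their market price of risk. We write $\sigma^i$, $\underline\mu^i$, $\bar\mu^i$ for the volatility row and the rates of stock $i$.

\begin{assumption}\label{a2}
The process $\theta$ is not almost everywhere zero, and $|\theta_t|\le b$. There are constant unit vectors $e_1,\dots,e_m$ and processes $\varsigma^i>0$ such that $\sigma_t^i(I-\Pi_t)=\varsigma_t^ie_i'$ and
\[
J_t^i:=\Big[\frac{\underline\mu^i_t-\sigma_t^i\theta_t}{\varsigma^i_t},\ \frac{\bar\mu^i_t-\sigma_t^i\theta_t}{\varsigma^i_t}\Big]\supset[-\kappa,\kappa].
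\]
\end{assumption}

\begin{assumption}\label{a3}
The vectors $e_1,\dots,e_m$ are orthogonal.
\end{assumption}

Since $\theta\not\equiv0$, the funds alone make every $K$ feasible. Assumption \ref{a3} is relaxed in Section 6.

\begin{example}[An index and its constituents]
An index has excess return $dR^0_t=\sigma^0_t(\vartheta_tdt+dW^0_t)$ with $|\vartheta_t|\le b$ and $\vartheta\not\equiv0$. Before costs, stock $i$ has excess return $B^i_tdR^0_t+\varsigma^i_tdW^i_t$. Holding it costs $\epsilon^i_t|\pi^i_t|$ per unit of time, as in the price pressure model of \cite{CC}. Assumptions \ref{a2} and \ref{a3} hold if $\epsilon^i\ge\kappa\varsigma^i$. The premium $\vartheta_t$ may depend in any measurable way on the whole cross-section $(W^0_t,\dots,W^m_t)$ and on further factors.
\end{example}

\begin{definition}
A \emph{list} is a deterministic set $S\subset\{1,\dots,m\}$. Let $g^S$ and $(Y^S,Z^S)$ be the objects in \eqref{gen} and \eqref{bsde} for the market made of the funds and the stocks in $S$, with the same filtration. The \emph{loss} of $S$ is $\cL(S)=Y_0-Y_0^S$. A portfolio \emph{uses} a stock if it holds it on a set of times of positive Lebesgue measure.
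\end{definition}

Our problem is to estimate
\begin{equation}\label{problem}
\Delta(N,\kappa)=\sup\ \min_{|S|\le N}\cL(S),
\end{equation}
where the supremum is over all $k,m,n$ and all markets satisfying Assumptions \ref{a1}--\ref{a3}. We shall see that $0\le Y_0^S\le Y_0\le b^2T$, so $\cL(S)$ is comparable to the loss of squared Sharpe ratio. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(T,b,\lambda)$ and may vary between occurrences.

Let us simplify the generator. Let $R$ be the matrix with rows $e_i'$, and put $\Gamma=RR'$ and $p_i=\varsigma^i\pi^i$. Then $\sigma'\pi=\xi+R'p$, where the fund positions let $\xi$ run freely over the range of $\Pi$. The excess drift of the wealth is $\xi'\theta+f(p)$, where
\[
f_t(p)=\sum_i\min_{\alpha\in J^i_t}\alpha p_i\le0 .
\]
Maximizing over $\xi$ gives
\begin{equation}\label{gS}
g^S_t(z)=|\theta_t-\Pi_tz|^2-\tfrac12|z|^2+\max_{\operatorname{supp}p\subset S}\big\{2f_t(p)-2p'Rz-p'\Gamma p\big\}.
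\end{equation}
The last maximum lies between $0$ and $|(I-\Pi_t)z|^2$, and its maximizer satisfies $|R'p|\le2|z|$. Hence, with $a=2+2b^2$,
\begin{equation}\label{growth}
\begin{gathered}
0\le g^S_t(0)\le b^2,\qquad |g^S_t(z)|\le a(1+|z|^2),\\
|g^S_t(z)-g^S_t(\tilde z)|\le C(1+|z|+|\tilde z|)|z-\tilde z|.
\end{gathered}
\end{equation}
Under Assumption \ref{a3} the maximum separates, and
\begin{equation}\label{sep}
g^S_t(z)=|\theta_t-\Pi_tz|^2-\tfrac12|z|^2+\sum_{i\in S}\operatorname{dist}(e_i'z,J^i_t)^2 .
\end{equation}
The efficient portfolio can then hold stock $i$ only when $e_i'Z_t\notin J_t^i$, hence only when $|e_i'Z_t|>\kappa$. For deterministic coefficients $Z=0$ and no stock is held. The question is therefore specific to random coefficients.

We proceed in three steps.
\begin{itemize}
\item Step 1: Bound $Z$, and its deviation from a martingale, independently of the dimension.
\item Step 2: Split $Z$ over dyadic time scales, and list the stocks that are influential at some coarse scale.
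\item Step 3: Build a market in which the sector worth hedging keeps changing.
\end{itemize}

\section{Estimates for the Riccati equation}

This section uses only Assumptions \ref{a1} and \ref{a2}. Let $\cP_{t,s}$ be the transition operators of $F$. The Jacobian $D_s$ of the flow started at time $t$ satisfies $\|D_s\|\le e^{\lambda T}$ and $\|D_s-I\|\le C(s-t)$. For $\psi\in C_b^1$ we have $\nabla\cP_{t,s}\psi=\E[D_s'\nabla\psi(F_s)]$, so
\begin{equation}\label{comm}
|\nabla\cP_{t,s}\psi|\le e^{\lambda T}\cP_{t,s}|\nabla\psi|,\qquad
|\nabla\cP_{t,s}\psi-\cP_{t,s}\nabla\psi|\le C(s-t)\sup|\nabla\psi|.
\end{equation}
For bounded Borel $\psi$ and $t<s$, the function $\cP_{t,s}\psi$ is smooth. The Bismut--Elworthy--Li formula \cite{EL},
\[
v'\nabla\cP_{t,s}\psi=\frac1{s-t}\E\Big[\psi(F_s)\int_t^s(D_\tau v)'dW_\tau\Big],\qquad v\in\R^n,
\]
gives
\begin{equation}\label{bismut}
|\nabla\cP_{t,s}\psi|\le e^{\lambda T}(s-t)^{-1/2}\sup|\psi|.
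\end{equation}
Its second order version bounds the Hessian by a multiple of $(s-t)^{-1}\sup|\psi|$. That multiple may depend on $n$ and $\beta$, and we use it only qualitatively.

The next lemma is a form of hypercontractivity. Its proof is the argument of Gross \cite{Gr}, included for completeness.

\begin{lemma}\label{hyper}
Let $0\le t<s\le T$ and $\delta=e^{-2\lambda T}(s-t)/T$. If $\psi(F_s)\in L^2$, then
\[
\big\|\E[\psi(F_s)|\F_t]\big\|_{2+\delta}\le\|\psi(F_s)\|_2 .
\]
\end{lemma}

\pf By positivity and density we may take $\psi\in C_b^\infty$ with $\inf\psi>0$. Put $T_1=Te^{2\lambda T}$ and $\operatorname{Ent}\eta=\E[\eta\log\eta]-\E\eta\log\E\eta$. For any $\chi$ in the same class as $\psi$, It\^o's formula, \eqref{comm} and the Cauchy--Schwarz inequality give
\[
\operatorname{Ent}\chi(F_\tau)=\frac12\E\int_0^\tau\frac{|\nabla\cP_{v,\tau}\chi|^2}{\cP_{v,\tau}\chi}(F_v)dv
\le\frac{T_1}2\E\frac{|\nabla\chi|^2}{\chi}(F_\tau).
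\]
Let $\psi_\tau=\cP_{\tau,s}\psi$ and $q(\tau)=1+e^{(s-\tau)/T_1}$, so that $\dot q=-(q-1)/T_1$. With all functions evaluated at $F_\tau$, It\^o's formula gives
\[
\frac d{d\tau}\log\|\psi_\tau\|_{q(\tau)}
=\frac1{\E\psi_\tau^q}\Big(\frac{\dot q}{q^2}\operatorname{Ent}\psi_\tau^q+\frac{q-1}2\E\big[\psi_\tau^{q-2}|\nabla\psi_\tau|^2\big]\Big).
\]
This is non-negative by the previous inequality with $\chi=\psi_\tau^q$. Finally $q(s)=2$ and $q(t)\ge2+\delta$. \eof

\begin{proposition}\label{grad}
For every list $S$ there is a function $u$, continuously differentiable in space, such that $Y^S_t=u(t,F_t)$, $Z^S_t=\nabla u(t,F_t)$ and
\begin{equation}\label{mild}
u(t,\cdot)=\int_t^T\cP_{t,s}G_s\,ds,\qquad G_s(x)=g^S(s,x,\nabla u(s,x)).
\end{equation}
Moreover $0\le u\le b^2T$, $|\nabla u|\le C$, $Z_T^S=0$, and
\begin{equation}\label{almost}
\big|Z^S_t-\E[Z^S_s|\F_t]\big|\le C\sqrt{s-t},\qquad 0\le t\le s\le T.
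\end{equation}
\end{proposition}

\pf Step 1: Truncation. Replace $z$ in $g^S$ by its projection onto a ball of radius $\varrho$ about the origin. The new generator $\tilde g$ is bounded, is Lipschitz in $z$, and satisfies \eqref{growth}. By \eqref{bismut}, the map
\begin{equation}\label{picard}
v\longmapsto\int_t^T\nabla\cP_{t,s}\big[\tilde g(s,\cdot,v(s,\cdot))\big]ds
\end{equation}
is a contraction on bounded Borel functions for a suitable exponentially weighted supremum norm. Let $v$ be its fixed point, put $G_s=\tilde g(s,\cdot,v(s,\cdot))$, and define $u$ by the integral in \eqref{mild}. Then $\nabla u=v$. By \eqref{bismut} and the Hessian bound, $\nabla u$ is uniformly continuous in $x$, uniformly in $t$.

Integrate the identity
\[
G_s(F_s)=\cP_{t,s}G_s(F_t)+\int_t^s\nabla\cP_{\tau,s}G_s(F_\tau)'dW_\tau
\]
over $s$ and apply the stochastic Fubini theorem. This shows that $(u,\nabla u)(t,F_t)$ solves the BSDE with generator $\tilde g$, from any initial time and state. Linearizing $\tilde g$ between $0$ and $\nabla u$ and changing measure, we obtain $0\le u\le b^2T$ from $0\le\tilde g(\cdot,\cdot,0)\le b^2$.

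Step 2: Smoothing. The function $u$ is continuous, and $\partial_tu+\frac12\Delta u+\beta'\nabla u+G=0$ in the sense of distributions, where $\Delta$ is the Laplacian. Let $w$ be a mollification of $u$ in $x$ at scale $\epsilon$. The mollification of $\beta'\nabla u$ differs from $\beta'\nabla w$ by at most $\lambda\epsilon\sup|\nabla u|$. That of $|\nabla u|^2$ differs from $|\nabla w|^2$ by a quantity tending to zero uniformly. So for small $\epsilon$, every $x$ and almost every $t$,
\begin{equation}\label{ineq}
\big|\partial_tw+\tfrac12\Delta w+\beta'\nabla w\big|\le2a(1+|\nabla w|^2).
\end{equation}
Here $w$ is absolutely continuous in $t$ and has jointly continuous space derivatives. Also $w(T,\cdot)=0$ and $0\le w\le b^2T$.

Step 3: The gradient bound. We use the two-point method of Ishii and Lions \cite{IL}. Put
\[
A=4a+\lambda b^2T+1,\qquad L=e^{Ab^2T},\qquad \varphi(s)=A^{-1}\log(1+ALs).
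\]
Then $\dot\varphi=Le^{-A\varphi}$ and $\ddot\varphi=-A\dot\varphi^2$. If $\varphi(s)\le b^2T$, then $\dot\varphi(s)\ge1$ and, by concavity, $s\le b^2T$.

We claim that $w(t,x)-w(t,y)\le\varphi(|x-y|)$ everywhere. Otherwise, for all small $\eta>0$,
\[
w(t,x)-w(t,y)-\varphi(|x-y|)-\eta\log(1+|x|^2)
\]
has a positive maximum. At a maximum point we have $t<T$, $x\ne y$ and $\varphi(|x-y|)\le b^2T$. With $\mathbf n=(x-y)/|x-y|$, the first order conditions are
\[
\nabla w(t,y)=\dot\varphi\,\mathbf n,\qquad \nabla w(t,x)=\dot\varphi\,\mathbf n+\frac{2\eta x}{1+|x|^2}.
\]
Since $\beta$ has linear growth, they give
\[
(\beta'\nabla w)(t,x)-(\beta'\nabla w)(t,y)\le\lambda b^2T\dot\varphi^2+O(\eta).
\]
Now add the second order conditions in the direction $(\mathbf n,-\mathbf n)$ and in the directions $(v,v)$, with $v$ in an orthonormal basis of $\mathbf n^\perp$. We get
\[
\Delta w(t,x)-\Delta w(t,y)\le4\ddot\varphi+O(\eta).
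\]
By \eqref{ineq}, the lower right time derivative of $w(t,x)-w(t,y)$ is at least
\[
(2A-\lambda b^2T-8a)\dot\varphi^2+O(\eta)\ge2+O(\eta).
\]
For small $\eta$ this contradicts maximality, and the claim follows.

Hence $|\nabla w|\le L$, and so $|\nabla u|\le L$, whatever $\varrho$ is. For $\varrho>L$ the truncation is inactive. By uniqueness, $(u,\nabla u)(t,F_t)$ is then $(Y^S_t,Z^S_t)$, and $|G|\le C$. Finally,
\[
\nabla u(t,\cdot)=\nabla\cP_{t,s}u(s,\cdot)+\int_t^s\nabla\cP_{t,\tau}G_\tau\,d\tau ,
\]
so \eqref{almost} follows from \eqref{comm} and \eqref{bismut}. \eof

\begin{corollary}\label{loss}
For every list $S$ there is a probability $\Q$ such that
\[
\cL(S)=\E^\Q\int_0^T(g_t-g^S_t)(Z_t)\,dt .
\]
It satisfies $\E^\Q|\eta|\le C\|\eta\|_2$ for all random variables $\eta$, and $\Q(E)\ge c\,\PP(E)^2$ for all events $E$.
\end{corollary}

\pf By \eqref{growth} and Proposition \ref{grad}, $g^S(Z)-g^S(Z^S)=v'(Z-Z^S)$ for a predictable $v$ with $|v|\le C$. Let $d\Q/d\PP$ be the stochastic exponential of $\int v'dW$, and subtract the two BSDEs. The density and its reciprocal have second moments at most $C$, so the two estimates follow from the Cauchy--Schwarz inequality. \eof

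\section{Construction of a list}

For $y\in\R^m$ and $\alpha\ge0$ put
\[
\rho_{S,\alpha}(y)=\Big(\sum_{i\notin S}\big((|y^i|-\alpha)^+\big)^2\Big)^{1/2}.
\]
This function is $1$-Lipschitz in $y$, and
$\rho_{S,\alpha+\tilde\alpha}(y+\tilde y)\le\rho_{S,\alpha}(y)+\rho_{S,\tilde\alpha}(\tilde y)$.

\begin{proposition}\label{junta}
Let $F$ be as in Assumption \ref{a1}. Let $y_t\in\R^m$ be a bounded Borel function of $(t,F_t)$ such that $y_T=0$ and
\[
\big|y_t-\E[y_s|\F_t]\big|\le B\sqrt{(s-t)/T},\qquad t\le s .
\]
Let $0<\kappa\le1$, $N\ge0$ and $\ell=\log(e+\kappa^2N)$. There is a list $S$ with $|S|\le N$ such that
\begin{align}
\|\rho_{S,\kappa}(y_t)\|_4^2&\le C\ell^{-1}e^{-c\kappa^2\ell}\quad\text{for all }t,\label{j1}\\
\PP\Big(\int_0^T\rho_{S,\kappa}(y_t)dt>0\Big)&\le C\kappa^{-4}e^{-c\kappa^2\ell}.\label{j2}
\end{align}
Moreover,
\begin{equation}\label{j3}
\E\,\#\{i:\operatorname{ess\,sup}_t|y^i_t|>\kappa\}\le C\kappa^{-2}\log^3(2/\kappa).
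\end{equation}
Here the constants depend only on $B$ and $\lambda T$.
\end{proposition}

\pf Step 1: Time scales. For $t<T$ and $j\ge0$, put
\[
h_j=2^{-j}T,\qquad t_j=\min\{T,(\lfloor t/h_j\rfloor+2)h_j\}.
\]
Then $T=t_0\ge t_1\ge\cdots$ and $0<t_j-t\le2h_j$. For $j\ge1$, both $t_j$ and $t_{j-1}$ are constant as $t$ runs over a dyadic interval $I=[lh_j,(l+1)h_j)$ of level $j$. Define
\[
V_I=y_{t_j}-\E[y_{t_{j-1}}|\F_{t_j}],\qquad \zeta_j(t)=\E[V_I|\F_t]\quad(t\in I).
\]
The hypothesis and a telescoping sum give
\begin{equation}\label{decomp}
|V_I|\le2B2^{-j/2},\qquad y_t=\sum_{j\ge1}\zeta_j(t).
\end{equation}

The vector $V_I$ is a function of $F_{t_j}$. It vanishes if $t_j=T$. Otherwise $t_j$ exceeds the right end of $I$ by $h_j$. Put
\[
w^i_I=\|V^i_I\|_2,\qquad M^i_I=\sup_{t\in I}|\zeta^i_j(t)|,\qquad \delta_j=e^{-2\lambda T}2^{-j}.
\]
Lemma \ref{hyper}, Doob's inequality and \eqref{decomp} give
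\begin{equation}\label{doob}
\|M^i_I\|_{2+\delta_j}\le2w^i_I,\qquad \sum_i(w^i_I)^2\le4B^22^{-j}.
\end{equation}

Step 2: The list. Let $\kappa_j=\kappa2^{-j/2}/5$, so that $\sum_{j\ge1}\kappa_j\le\kappa/2$. Put $i$ in $S$ if
\[
w_I^i>\kappa_je^{-\ell/4}
\]
for some interval $I$ of some level $j\ge1$ with $2^j\le\ell$. There are at most $2\ell$ such intervals, so \eqref{doob} gives $|S|\le200B^2\ell e^{\ell/2}\kappa^{-2}$. This is at most $N=(e^\ell-e)\kappa^{-2}$ when $\ell$ exceeds a constant $\ell_0$. When $\ell\le\ell_0$ we take $S=\emptyset$ instead.

We claim that for every $j\ge1$ and every $I$ of level $j$,
\begin{equation}\label{key}
\sum_{i\notin S}\E\big[(M^i_I)^2\mathbf 1_{\{M^i_I>\kappa_j\}}\big]\le C2^{-j}e^{-c\ell2^{-j}}.
\end{equation}
If $\ell\le\ell_0$ or $2^j>\ell$, the exponential is bounded below and \eqref{doob} suffices. Otherwise the left side is at most
\[
\sum_{i\notin S}\kappa_j^{-\delta_j}\E(M^i_I)^{2+\delta_j}
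\le8\sum_{i\notin S}(w^i_I)^2\Big(\frac{w^i_I}{\kappa_j}\Big)^{\delta_j}
\le32B^22^{-j}e^{-\ell\delta_j/4}.
\]

Step 3: Summation. Let $j_0\ge1$ be the least integer with $\sum_{j>j_0}2B2^{-j/2}\le\kappa/2$. Then $2^{j_0}\le C\kappa^{-2}$. By \eqref{decomp}, the finer scales use up at most half of the margin $\kappa$, so
\begin{equation}\label{sum}
\rho_{S,\kappa}(y_t)\le\sum_{j=1}^{j_0}\rho_{S,\kappa_j}(\zeta_j(t)).
\end{equation}
The $j$th term is at most $2B2^{-j/2}$, and its second moment is bounded by \eqref{key}. Its $L^4$ norm is therefore at most $C2^{-j/2}e^{-2c_0\ell2^{-j}}$ for a constant $c_0>0$. Thus
\[
\|\rho_{S,\kappa}(y_t)\|_4\le Ce^{-c_0\ell2^{-j_0}}\sum_{j\ge1}2^{-j/2}e^{-c_0\ell2^{-j}}\le C\ell^{-1/2}e^{-c\kappa^2\ell},
\]
where the sum is estimated by splitting it at $2^j=\ell$. This is \eqref{j1}.

By \eqref{sum}, the event in \eqref{j2} requires $M^i_I>\kappa_j$ for some $i\notin S$ and some $I$ of level $j\le j_0$. By \eqref{key}, its probability is at most
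\[
\sum_{j\le j_0}2^j\kappa_j^{-2}\,C2^{-j}e^{-c\ell2^{-j}}\le C\kappa^{-4}e^{-c\kappa^2\ell}.
\]
Finally, every index counted in \eqref{j3} has $M_I^i>\kappa/(2j_0)$ for some $I$ of level at most $j_0$. By \eqref{doob} and Chebyshev's inequality, the expected number of such indices is at most $Cj_0^3\kappa^{-2}$. \eof

\begin{theorem}\label{upper}
Suppose Assumptions \ref{a1}--\ref{a3} hold.
\begin{itemize}
\item[(i)] For almost every $(t,\omega)$, the efficient portfolio holds at most $C\kappa^{-2}$ stocks. The expected number of stocks that it uses is at most $C\kappa^{-2}\log^3(2/\kappa)$.
\item[(ii)] Let $N\ge0$ and $\ell=\log(e+\kappa^2N)$. There is a list $S$, independent of $x$ and $K$, with $|S|\le N$ and
\[
\cL(S)\le C\ell^{-1}e^{-c\kappa^2\ell}.
\]
The probability that the unrestricted efficient portfolio uses a stock outside $S$ is at most $C\kappa^{-4}e^{-c\kappa^2\ell}$.
\end{itemize}
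\end{theorem}

\pf By Proposition \ref{grad}, $y=RZ$ satisfies the hypothesis of Proposition \ref{junta} with $B\le C$, and $|y_t|\le C$. A stock is held only if $|y^i_t|>\kappa$, so at most $|y_t|^2\kappa^{-2}$ are held. The statements on the stocks used follow from \eqref{j3} and \eqref{j2}. By \eqref{sep}, $0\le(g_t-g_t^S)(Z_t)\le\rho_{S,\kappa}(y_t)^2$. Corollary \ref{loss} and \eqref{j1} now bound $\cL(S)$. \eof

\section{Sharpness}

We now show that no choice of list does essentially better. The construction resembles the address function of Boolean analysis. Untraded factors select one sector of stocks, and the premium of the fund oscillates with the performance of that sector.

\begin{proposition}\label{lower}
There is $\kappa_0=\kappa_0(T,b)\in(0,1]$ with the following property. For all $0<\kappa\le\kappa_0$ and $N\ge0$, some market satisfying Assumptions \ref{a1}--\ref{a3} with $F=W$ has
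\[
\cL(S)\ge c\,\ell^{-1}e^{-C\kappa^2\ell}\qquad\text{whenever }|S|\le N,
\]
where $\ell=\log(e+\kappa^2N)$.
\end{proposition}

\pf Step 1: The market. Let $M,d\ge1$ be integers and let $\gamma\ge\sqrt{2/T}$. They will be chosen in Step 4. Put $m=Md$, and write the components of $W$ as
\[
W^0,\ W^1,\dots,W^m,\ U^1,\dots,U^M .
\]
Take $r=0$. There is one fund, with excess return $\vartheta_tdt+dW^0_t$. Stock $i$ has noise $dW^i$ and rates $-\underline\mu^i=\bar\mu^i=\kappa$. Divide the stocks into $M$ sectors of size $d$. Let $\xi^j$ be $d^{-1/2}$ times the sum of the $W^i$ over sector $j$.

Let $\bar\Phi$ be the standard normal tail function, and define $q>0$ by $\bar\Phi(q)=1/(4M)$. The events
\[
A_{j,t}=\{U^j_t>q\sqrt t,\ \ U^l_t\le q\sqrt t\text{ for all }l\ne j\},\qquad j=1,\dots,M,
\]
are disjoint. Define $\vartheta_t\in[0,b]$ by
\[
\vartheta_t^2=\frac{b^2}2\Big(1+\sum_j\mathbf 1_{A_{j,t}}\cos(\gamma\xi^j_t)\Big).
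\]

Step 2: Linearization. Let $u$ be the function of Proposition \ref{grad} for the full market, and put $\bar u(t,\cdot)=\int_t^T\cP_{t,s}\vartheta_s^2\,ds$. With $p_j(t,s)=\PP(A_{j,s}|\F_t)$ we have $\sum_jp_j\le1$ and
\begin{equation}\label{lin}
\cP_{t,s}\vartheta_s^2(W_t)=\frac{b^2}2\Big(1+e^{-\gamma^2(s-t)/2}\sum_jp_j(t,s)\cos(\gamma\xi^j_t)\Big).
\end{equation}
The gradient of the last sum has norm at most $\gamma$ in the stock variables. By \eqref{bismut}, it has norm at most $(s-t)^{-1/2}$ in the variables $U$. Integrating in $s$ gives $|\nabla\bar u|\le3b^2/\gamma$.

The iteration \eqref{picard}, started at zero, shows that $u$ does not depend on the variable $W^0$. Hence \eqref{sep} gives $|G-\vartheta^2|\le\frac12|\nabla u|^2$. Put $H(t)=\sup|\nabla u(t,\cdot)|$. By \eqref{mild} and \eqref{bismut},
\begin{equation}\label{err}
\sup|\nabla(u-\bar u)(t,\cdot)|\le\frac12\int_t^T(s-t)^{-1/2}H(s)^2ds.
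\end{equation}
Since $H\le C$ by Proposition \ref{grad}, it follows that
\[
H(t)\le\frac{3b^2}\gamma+C\int_t^T(s-t)^{-1/2}H(s)ds.
\]
Iterating once and applying Gronwall's lemma, we get $H\le C/\gamma$. Returning to \eqref{err},
\begin{equation}\label{close}
|\nabla u-\nabla\bar u|\le C_1\gamma^{-2},
\end{equation}
where $C_1$ depends only on $T$ and $b$.

Step 3: A sector that stays selected. Fix $t\in[T/4,T/2]$ and put $h=\gamma^{-2}\le T/2$. Let $E_j\in\F_t$ be the intersection of the following three independent events:
\begin{itemize}
\item[(a)] $U^j_t>q\sqrt{t+h}$;
\item[(b)] $U^l_t\le q\sqrt t$ for all $l\ne j$, and $\int_t^{t+h}\sum_{l\ne j}\PP(U^l_s>q\sqrt s\,|\F_t)\,ds\le h/2$;
\item[(c)] $|\sin(\gamma\xi^j_t)|\ge1/2$.
\end{itemize}
The events $E_j$ are disjoint.

By a union bound and Markov's inequality, (b) has probability at least $1-\frac14-\frac12$. Since $\E\sin^2(\gamma\xi^j_t)\ge(1-e^{-1})/2$, event (c) has probability at least $1/16$. For (a), recall that $se^{s^2/2}\bar\Phi(s)$ increases on $(0,\infty)$. As $h/t\le2$ and $q^2\le2\log(4M)$,
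\[
\bar\Phi\big(q\sqrt{1+h/t}\big)\ge3^{-1/2}e^{-q^2h/(2t)}\bar\Phi(q)\ge\frac cM(4M)^{-4h/T}.
\]
Therefore
\begin{equation}\label{prob}
\PP(E_j)\ge\frac cM(4M)^{-4h/T}.
\end{equation}

On $E_j$ and for $t<s\le t+h$, condition (a) gives $\PP(U_s^j>q\sqrt s\,|\F_t)\ge1/2$. Together with (b), this gives $\int_t^{t+h}p_j(t,s)ds\ge h/4$. Put $c_1=b^2/54$. Differentiating \eqref{lin}, we find that on $E_j$ every stock $i$ of sector $j$ satisfies
\begin{equation}\label{big}
|\partial_i\bar u(t,W_t)|\ge\frac{b^2\gamma}{2\sqrt d}\cdot\frac12\cdot e^{-1/2}\cdot\frac h4\ge\frac{2c_1}{\gamma\sqrt d}.
\end{equation}

Step 4: The parameters. Put $\gamma_0=\max\{\sqrt{2/T},5C_1/c_1\}$ and $\kappa_0=\min\{1,c_1/\gamma_0\}$, and choose
\[
\gamma=\min\Big\{\gamma_0\sqrt\ell,\ \frac{c_1}\kappa\Big\},\qquad
d=\Big\lfloor\frac{c_1^2}{\kappa^2\gamma^2}\Big\rfloor,\qquad
M=\Big\lfloor\frac{4N}d\Big\rfloor+1 .
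\]
Then $\gamma\ge\gamma_0$, $d\ge1$ and $\kappa\le c_1/(\gamma\sqrt d)$.

Let $|S|\le N$. At most $2N/d<M/2$ sectors have more than half of their stocks in $S$. Let $E$ be the union of the events $E_j$ over the other sectors. On $E$, \eqref{big} and \eqref{close} give
\[
\rho_{S,\kappa}(RZ_t)\ge\frac{c_1}{\sqrt2\,\gamma}-\frac{C_1}{\gamma^2}\ge\frac{c_1}{2\gamma}.
\]
Furthermore,
\[
M\le1+8N\kappa^2\gamma^2/c_1^2\le C\ell e^\ell,\qquad h\le C(\ell^{-1}+\kappa^2).
\]
So $h\log(4M)\le C(1+\kappa^2\ell)$, and \eqref{prob} gives $\PP(E)\ge ce^{-C\kappa^2\ell}$.

In this market $(g_t-g^S_t)(Z_t)=\rho_{S,\kappa}(RZ_t)^2$. Integrate over $t\in[T/4,T/2]$ and apply Corollary \ref{loss}. We obtain $\cL(S)\ge c\gamma^{-2}e^{-C\kappa^2\ell}$, which suffices because $\gamma^2\le\gamma_0^2\ell$. \eof

We can now state the answer to problem \eqref{problem}.

\begin{theorem}\label{final}
For $0<\kappa\le\kappa_0$ and all $N\ge0$, the two-sided estimate \eqref{main} holds. For $0<\varepsilon\le1$, the least integer $N_\varepsilon$ with $\Delta(N_\varepsilon,\kappa)\le\varepsilon$ satisfies
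\begin{equation}\label{size}
\frac c{\kappa^2}\log\Big(1+\frac{\kappa^2}\varepsilon\Big)\le\log(e+\kappa^2N_\varepsilon)\le\frac C{\kappa^2}\log\Big(1+\frac{\kappa^2}\varepsilon\Big).
\end{equation}
In particular, there is $\varepsilon_0=\varepsilon_0(T,b,\lambda)>0$ such that
\[
\kappa^{-2}e^{c/\varepsilon}\le N_\varepsilon\le\kappa^{-2}e^{C/\varepsilon}\qquad\text{for }\kappa^2\le\varepsilon\le\varepsilon_0 .
\]
\end{theorem}

\pf Theorem \ref{upper} and Proposition \ref{lower} give \eqref{main}. Put $s=\kappa^2\ell$. Then $\Delta(N,\kappa)\le\varepsilon$ holds if $se^{cs}\ge C\kappa^2/\varepsilon$, and only if $se^{Cs}\ge c\kappa^2/\varepsilon$. The inequalities $se^{cs}\ge(e^{cs}-1)/c$ and $se^{Cs}\le e^{(C+1)s}-1$ give \eqref{size}. The restrictions that $\ell\ge1$ and that $N$ be an integer affect only $C$, because $\kappa^{-2}\log(1+\kappa^2/\varepsilon)\ge\log2$. For $\kappa^2\le\varepsilon$, both bounds in \eqref{size} are of order $1/\varepsilon$. \eof

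\begin{remark}
The friction is essential. Take the market above with $\kappa=0$, $\gamma=\gamma_0$, $M=1$ and any $d>2N$. Then $\underline\mu=\bar\mu$, and the same proof gives $\cL(S)\ge c$ for every list of at most $N$ stocks, however large $N$ is.
\end{remark}

\section{Correlated residuals and path-dependent coefficients}

When the residuals are correlated, one stock may be held in order to hedge another. If the correlation matrix is well conditioned, this lengthens the list by a factor that does not depend on $N$ or $m$.

\begin{theorem}\label{corr}
Suppose Assumptions \ref{a1} and \ref{a2} hold, and $\nu I\le\Gamma\le\nu^{-1}I$ for some $\nu\in(0,1)$. Then Theorem \ref{upper}(ii) holds with
\[
\ell=\log(e+\kappa^2N/D),\qquad D=\exp\big(C\log^2(2/\kappa)\big),
\]
and with constants that also depend on $\nu$.
\end{theorem}

\pf Fix $(t,\omega)$. Let $p(y)$ maximize
\[
\Psi(p,y)=2f_t(p)-2p'y-p'\Gamma p
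\]
over $\R^m$. We consider only $|y|\le C_2$, where $C_2$ is a bound for $|RZ|$ from Proposition \ref{grad}. Since $\Psi(p(y),y)\ge0$, we have $|p(y)|\le B_1:=2C_2/\nu$. If $p_i(y)\ne0$, the first order condition says that $(\Gamma p(y)+y)_i$ is an endpoint of $J^i_t$. Hence
\begin{equation}\label{kkt}
|(\Gamma p(y)+y)_i|<\kappa\quad\Longrightarrow\quad p_i(y)=0 .
\end{equation}

We compute $p(y)$ by the iterative thresholding of Daubechies, Defrise and De Mol \cite{DDD}. Let $\mathcal T$ be the proximal map of the convex function $-\nu f_t$. It acts coordinatewise, is $1$-Lipschitz, and sends every coordinate lying in $[-\nu\kappa,\nu\kappa]$ to zero. The vector $p(y)$ is the fixed point of the iteration
\[
p^{l+1}=\mathcal T\big(p^l-\nu(\Gamma p^l+y)\big),\qquad p^0=0 .
\]
Since $\|I-\nu\Gamma\|\le1-\nu^2$,
\[
|p^l-p(y)|\le(1-\nu^2)^lB_1,\qquad |p^l|\le2B_1,\qquad |p(y)-p(\tilde y)|\le\nu^{-1}|y-\tilde y|.
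\]

Given a list $S_0$, define lists
\[
S_{l+1}=S_l\cup\Big\{i:\sum_{j\in S_l}\Gamma_{ij}^2>\Big(\frac\kappa{8B_1}\Big)^2\Big\}.
\]
Each column of $\Gamma$ has norm at most $\nu^{-1}$, so $|S_{l+1}|\le(1+C\kappa^{-2})|S_l|$. Let $l_0$ be the least non-negative integer with $\nu^{-1}(1-\nu^2)^{l_0}B_1<\kappa/4$, and put $S=S_{l_0+1}$. Then $l_0\le C\log(2/\kappa)$, so $|S|\le\frac D4|S_0|$ for $D$ of the stated form.

Suppose that $|y^i|\le\kappa/2$ for all $i\notin S_0$. If $p^l$ is supported in $S_l$, then $|(\Gamma p^l+y)_i|\le3\kappa/4$ for $i\notin S_{l+1}$, so $p^{l+1}$ is supported in $S_{l+1}$. By induction this holds for all $l$. Taking $l=l_0$ and using \eqref{kkt}, we see that $p(y)$ is supported in $S$.

For general $y$, let $\tilde y$ be $y$ with its coordinates outside $S_0$ clipped to $[-\kappa/2,\kappa/2]$. Then $|y-\tilde y|=\rho_{S_0,\kappa/2}(y)$, and $p(\tilde y)$ is supported in $S$. By the optimality of $p(\tilde y)$ at $\tilde y$,
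\[
\Psi(p(y),y)-\Psi(p(\tilde y),y)\le2|p(y)-p(\tilde y)|\,|y-\tilde y|\le2\nu^{-1}|y-\tilde y|^2 .
\]
Thus \eqref{gS} gives $(g_t-g_t^S)(Z_t)\le2\nu^{-1}\rho_{S_0,\kappa/2}(RZ_t)^2$. No stock outside $S$ is held when the right side vanishes. Choose $S_0$ by Proposition \ref{junta}, applied to $RZ$ with $\kappa/2$ and $4N/D$ in place of $\kappa$ and $N$, and conclude by Corollary \ref{loss}. \eof

The markets of Proposition \ref{lower} have $\Gamma=I$. So for fixed $\kappa\le\kappa_0$ and $N\to\infty$, the worst-case rate $N^{-\Theta(\kappa^2)}$ is the same in this larger class. In contrast, Assumption \ref{a1} cannot simply be dropped.

\begin{proposition}\label{path}
For every $\kappa\in(0,1]$ there is $c_\kappa>0$, depending also on $T$ and $b$, with the following property. For every $m$, some market with predictable coefficients satisfying Assumptions \ref{a2} and \ref{a3} has
\[
\cL(S)\ge c_\kappa(1-|S|/m)\qquad\text{for all lists }S.
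\]
\end{proposition}

\pf Take one fund and $m$ stocks as in Proposition \ref{lower}, and one untraded Brownian motion $U$. Put $\tau=T/3$. Let $\iota$ be a function of $U_\tau$ that is uniform on $\{1,\dots,m\}$, and set
\[
\vartheta_t=b\,\mathbf 1_{\{t>2\tau\}}\mathbf 1_A,\qquad A=\{W^\iota_{2\tau}>W^\iota_\tau\}.
\]
We solve the BSDE backwards using \eqref{sep}. On $[2\tau,T]$ we have $Z^S=0$, so $Y^S_{2\tau}=b^2\tau\mathbf 1_A$. On $[\tau,2\tau]$ the equation is driven by the increments of $W^\iota$ alone, with generator
\[
-\tfrac12z^2+\mathbf 1_{\{\iota\in S\}}\big((|z|-\kappa)^+\big)^2 .
\]
Hence $Y^S_\tau$ equals a constant $y_1$ if $\iota\in S$ and a constant $y_0$ otherwise. Neither depends on $m$.

If $\iota\notin S$, then $e^{-Y^S}$ is the martingale
\[
1-(1-e^{-b^2\tau})\,\bar\Phi\Big(\frac{W^\iota_\tau-W^\iota_t}{\sqrt{2\tau-t}}\Big),
\]
whose integrand is not essentially bounded. If $\iota\in S$, then $e^{-Y^S}$ is a bounded submartingale with the same terminal value and with drift $e^{-Y^S}((|Z^S|-\kappa)^+)^2$. Were this drift zero, the process would equal the martingale above while $|Z^S|\le\kappa$, which is impossible. So $y_1>y_0$.

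On $[0,\tau]$, $e^{-Y^S}$ is a martingale driven by $U$. In particular $Y_0=y_1$ for the full market. By concavity of the logarithm,
\[
\cL(S)=\log\Big(\frac{|S|}m+\Big(1-\frac{|S|}m\Big)e^{y_1-y_0}\Big)\ge\Big(1-\frac{|S|}m\Big)(y_1-y_0).
\]
This proves the claim with $c_\kappa=y_1-y_0$. \eof

\section{Concluding remarks}

Under Assumptions \ref{a1}--\ref{a3}, the no-trading region found in \cite{JJS} makes a list of bounded length nearly efficient, however large the market is. For small $\kappa$, Theorem \ref{final} determines the worst-case length, up to a constant factor in $\log(e+\kappa^2N_\varepsilon)$. Both the friction and the factor structure are needed. The friction removes hedges spread thinly over many stocks. The noise in the factor makes it unlikely that a stock of small average influence stays influential long enough to be worth holding.

Several questions remain open. (1) What is the exact exponent in the rate $N^{-\Theta(\kappa^2)}$? (2) Are the logarithmic factor in Theorem \ref{upper}(i) and the factor $D$ in Theorem \ref{corr} necessary? (3) Does \eqref{main} extend to factors with state-dependent, uniformly elliptic volatility?

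\end{document}
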